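# On Backfitting and Collapsed Gibbs Sampling in Unbalanced Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of sweeps needed by backfitting and by the collapsed Gibbs sampler in additive kernel models, which include crossed random effects and additive Gaussian processes. In practice this number often stays bounded as the sample grows, but existing proofs require balanced or nearly balanced designs. We prove boundedness for random designs with arbitrary marginals and sparsity, any number of components and any bounded kernels, under a condition that limits only the dependence between covariates. With random updates, $O(1+\kappa)$ sweeps reduce the error by a constant factor, where $\kappa$ is the prior signal-to-noise ratio, and this order is optimal. The proof uses incremental column selection to compress the slow modes of the iteration.

## 1 Introduction

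Backfitting (Buja et al., 1989) fits an additive model one component at a time, and adding Gaussian noise to its updates gives a Gibbs sampler. Both are used for large crossed random effects models, where direct linear algebra can cost $N^{3/2}$ or more on $N$ observations (Gao and Owen, 2017).

Formally, we observe responses $y_i$ and covariates $x_i=(x_{i1},\dots,x_{id})$ for $i=1,\dots,N$, with $d\ge2$. Component $k$ has a measurable feature map $\phi_k$ into a separable Hilbert space $\mathcal H_k$, with $\|\phi_k(\cdot)\|^2\le\kappa_k$ and $\kappa_k>0$. Writing $f_k(\cdot)=\langle f_k,\phi_k(\cdot)\rangle$, we solve

$$\min_{\mu,f_1,\dots,f_d}\ \sum_{i=1}^N\Big(y_i-\mu-\sum_{k=1}^d f_k(x_{ik})\Big)^2+\sum_{k=1}^d\|f_k\|^2. \tag{1}$$

The solution is the posterior mean under Gaussian process priors, a flat prior on $\mu$ and unit noise variance. Thus $\kappa=\sum_k\kappa_k$ bounds the prior signal-to-noise ratio. Crossed random effects correspond to categorical covariates and $\phi_k(a)=\sqrt{\kappa_k}\,e_a$.

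Factor the Gram matrices as $\mathbf K_k=\mathbf\Phi_k\mathbf\Phi_k^\top$, let $\mathbf H=\mathbf I-\frac1N\mathbf 1\mathbf 1^\top$, and put

$$\mathbf B=[\mathbf H\mathbf\Phi_1,\dots,\mathbf H\mathbf\Phi_d],\qquad \mathbf Q=\mathbf I+\mathbf B^\top\mathbf B,\qquad \mathbf D=\text{the block diagonal part of }\mathbf Q.$$

After eliminating $\mu$, the coefficients $v=(v_1,\dots,v_d)$ have posterior $\mathcal N(v^*,\mathbf Q^{-1})$, where $v^*=\mathbf Q^{-1}\mathbf B^\top y$. A *backfitting update* minimizes (1) over $\mu$ and one component. A *collapsed Gibbs update* draws one block $v_k$ from its conditional posterior. A *sweep* consists of $d$ updates. For crossed effects a sweep costs $O(dN)$, so a bounded number of sweeps gives linear total cost.

Papaspiliopoulos et al. (2020) analyzed the sampler for exactly balanced designs. Ghosh et al. (2022) proved a bounded number of backfitting sweeps for two factors with nearly uniform observation probabilities and growing counts per level. Experiments suggest that such conclusions hold well beyond these assumptions (Ghosh et al., 2022; Papaspiliopoulos et al., 2021). Proving this has remained open, in particular for designs typical of ratings data, where a few levels are very popular and many occur only once or twice.

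We approach the problem through kernel canonical correlation analysis (KCCA). For $d=2$, the asymptotic rate of cyclic backfitting is the spectral radius of

$$\mathbf T=(\overline{\mathbf K}_1+\mathbf I)^{-1}\overline{\mathbf K}_1\overline{\mathbf K}_2(\overline{\mathbf K}_2+\mathbf I)^{-1},\qquad \overline{\mathbf K}_k=\mathbf H\mathbf K_k\mathbf H.$$

This is the KCCA matrix of Wang (2016), so a slow mode of backfitting is a highly correlated canonical pair. Wang showed that $\mathbf T$ is captured by selected kernel columns, whose number is governed by the ridge, and built the approximation incrementally. We turn this idea into a proof device. A slow mode can be described by a small fraction of the observations, and the remaining observations are unlikely to agree with that description.

**Our contributions.** First, we compare the sample variance of an additive function with the sample variances of its components, with no logarithmic loss (Theorem 1). Second, we deduce bounds on the number of sweeps that do not depend on the sample size, the marginals, the numbers of levels or the smoothness of the kernels (Theorem 2). For a large class of designs, the bound for random updates depends on $d$ only through $\kappa$. Third, we show that its dependence on $\kappa$ is optimal, and that a spectral gap in the population does not by itself give a bounded number of sweeps (Section 4).

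## 2 Column selection in additive models

**Notations.** Let $\mathcal H=\bigoplus_k\mathcal H_k$, and regard each $\phi_k$ as taking values in $\mathcal H$. For a function $u$ of the covariates, $V(u)=\min_c\sum_i(u(x_i)-c)^2$. The number of observations in a set $A$ is $N(A)$. We write $\|v\|_{\mathbf Q}^2=v^\top\mathbf Qv$, and $\preceq$ is the positive semidefinite order.

The design consists of finitely many independent *slots*, each of which is either empty or holds one covariate vector. The expected number of observations in $A$ is $nP(A)$, where $P$ is a probability measure. This covers $n$ i.i.d. draws from $P$. It also covers tables whose cells are observed independently with unequal probabilities.

We assume one of the following conditions, with $\Upsilon\ge1$, $\theta\in(0,1]$ and $\gamma>0$.

- **(D1)** We have $\Upsilon^{-1}P_0\le P\le\Upsilon P_0$ for a probability measure $P_0$ under which the coordinates of $x$ are conditionally independent given a latent variable $W$, and
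$$\|\mathbb E[\psi(x)\mid W]\|_2\le\|\psi(x)\|_{2/(1+\theta)}\quad\text{for all bounded }\psi.$$
- **(D2)** Under $P$, we have $\operatorname{Var}\sum_k\psi_k(x_k)\ge\gamma\sum_k\operatorname{Var}\psi_k(x_k)$ for all bounded $\psi_k$. In addition, for all $k\ne l$ and all sets $A,A'$,
$$P(x_k\in A,\ x_l\in A')\le\Upsilon\,[P(x_k\in A)P(x_l\in A')]^{(1+\theta)/2}.$$

A *constant* depends only on $(\Upsilon,\theta)$ under (D1), and only on $(\Upsilon,\theta,\gamma,d)$ under (D2).

**Remark.** Neither condition restricts the marginals. With trivial $W$ and $\theta=1$, (D1) covers every law within a factor $\Upsilon$ of a product measure. This includes the sampling model of Ghosh et al. (2022), for every $\Upsilon$ and every sparsity.

(D1) also covers coordinatewise functions of a Gaussian vector whose covariance has condition number $\chi$. Write the vector as $W$ plus independent isotropic noise of the largest possible variance. The squared canonical correlations with $W$ are at most $1-1/\chi$, so Gaussian hypercontractivity (Nelson, 1973) gives $\theta=1/(2\chi-1)$.

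(D2) allows structural zeros. Its second part holds with $\theta=1$ if every pair of covariates has density at most $\Upsilon$ relative to the product of its marginals.

We record a sum and its components in one vector. A *profile* is a function

$$Z(x)=c+\sum_{k=1}^d\psi_k(x_k)(e_0+e_k)\in\mathbb R^{d+1},$$

with $c\in\mathbb R^{d+1}$ and bounded measurable $\psi_k$. For $f\in\mathcal H$, let $Z_f$ be the profile with $c=0$ and $\psi_k=f_k$. Put $\pi_0z=z_0$ and $\pi_1z=(z_1,\dots,z_d)$.

The design conditions enter only through the following lemma, which is proved in the appendix.

**Lemma 1.** *Let $\pi\in\{\pi_0,\pi_1\}$ under (D1), or $\pi=\pi_0$ under (D2).*

*(a) There are constants $L,M\ge1$ such that, for all profiles $Z$ and all $t>0$,*
$$P(\|Z\|>Lt,\ \|\pi Z\|\le t)\le M\,P(\|Z\|>t)^{1+\theta}.$$

*(b) For each constant $p\in(0,1)$ there are constants $p'>0$ and $R\ge1$ such that, for all profiles $Z$ and all $t>0$,*
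$$P(\|\pi Z\|>t)\le p'\quad\Longrightarrow\quad (P\otimes P)(\|Z(x)-Z(x')\|>Rt)\le p.$$

### 2.1 Selecting columns along a path of accuracies

Sampling columns by ridge leverage scores (Alaoui and Mahoney, 2015; Wang, 2016) costs a logarithmic factor, which we cannot afford. We only need to approximate one function at a time, so we select columns greedily.

Order the components so that $\kappa_1\ge\dots\ge\kappa_d$. For $1\le w\le d$, fix a $\frac12$-net $\mathcal N_w$ of the unit sphere of $\mathbb R^w$ with at most $5^w$ points, taking $\mathcal N_1=\{\pm1\}$. The *columns at $x$* are

$$\pm\kappa^{-1/2}\sum_{k=1}^d\phi_k(x_k)\quad(\text{weight }1),\qquad \sqrt w\sum_{k=1}^w u_k\kappa_k^{-1/2}\phi_k(x_k),\ \ u\in\mathcal N_w\quad(\text{weight }w).$$

The sign, or the pair $(w,u)$, is the *type* of the column. A column of weight $w$ has squared norm at most $w$.

**Lemma 2.** *Let $f\in\mathcal H$, $t_0>0$ and $t_j=2^jt_0$. For each $j\ge0$ there is a multiset of columns at the observations, of total weight $\ell_j$, whose sum multiplied by $t_j/(2\sqrt\kappa)$ is a function $g_j$ satisfying*

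$$\max_i\|Z_f(x_i)-Z_{g_j}(x_i)\|\le t_j.$$

*Moreover, $\sum_{j\ge0}\ell_jt_j^2\le8\kappa\|f\|^2$.*

*Proof.* We claim that if $\|Z_g(x)\|>t$, then some column $\alpha$ at $x$, of weight $w$, satisfies
$$\langle\alpha,g\rangle\ge wt/(2\sqrt\kappa).$$
If $|\sum_kg_k(x_k)|>t/\sqrt2$, a column of the first kind works. Otherwise put $z_k=g_k(x_k)/\sqrt{\kappa_k}$, so that $\sum_k\kappa_kz_k^2>t^2/2$. Since the $\kappa_k$ decrease, summation by parts gives a $w$ with $\sum_{k\le w}z_k^2>wt^2/(2\kappa)$. Some $u\in\mathcal N_w$ has $\sum_{k\le w}u_kz_k\ge\frac78(\sum_{k\le w}z_k^2)^{1/2}$. Its column works because $7/(8\sqrt2)>1/2$.

Put $\eta_j=t_j/(2\sqrt\kappa)$. For all sufficiently large $j$ take $g_j=0$, and proceed downwards in $j$. Stage $j$ starts from $g=g_{j+1}$. While some observation has $\|Z_{f-g}(x_i)\|>t_j$, apply the claim to $f-g$ and add $\eta_j\alpha$ to $g$. This decreases $\|f-g\|^2$ by at least $2w\eta_j^2-w\eta_j^2=w\eta_j^2$. The stage therefore terminates, and its output is $g_j$.

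If stage $j$ adds total weight $m_j$, then $\sum_jm_jt_j^2\le4\kappa\|f\|^2$. A column added at stage $j'\ge j$ appears $2^{j'-j}$ times in $g_j/\eta_j$. Hence $\ell_j=\sum_{j'\ge j}2^{j'-j}m_{j'}$, and $\sum_j\ell_jt_j^2\le2\sum_jm_jt_j^2$. ∎

A *code* consists of an anchor slot and a possibly empty multiset of (slot, type) pairs. Its *size* $\ell$ is one plus the total weight. It is *realized* if all its slots are nonempty. A realized code defines the profile

$$\widehat Z(x)=Z_g(x)-Z_g(x_{\rm anchor}),\qquad g=\frac{1}{2\sqrt\kappa}\,(\text{sum of its columns}).$$

Fix $\pi$ as in Lemma 1, $R\ge1$ and $0<\varepsilon\le1/18$. Define $p_0$ by $(M+4)p_0^{\theta/2}=\varepsilon/4$. To each realized code attach the sets

$$A_1=\{\|\widehat Z\|>3\},\qquad A_2=\{\|\pi\widehat Z\|>4\},$$
$$A_3=\big\{x:\ P\big(x':\|\widehat Z(x)-\widehat Z(x')\|>4R\big)\ge\tfrac12\big\},\qquad A_4=\{\|\widehat Z\|>3L,\ \|\pi\widehat Z\|\le3\}.$$

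**Lemma 3.** *With probability at least $1-8/n^2$, every realized code of size $\ell\le n/30$ satisfies the following, where $h=4\ell\log(n/\ell)$:*

$$nP(A_m)\le2N(A_m)+3h\quad(m=1,2),\qquad N(A_3)\le2nP(A_3)+2h, \tag{2}$$

$$P(A_1)\le p_0\quad\Longrightarrow\quad N(A_4)\le\varepsilon N(A_1)+14\ell/\theta. \tag{3}$$

*Proof.* We first count codes. Treat the anchor as an extra type of weight 1, so that there are at most $5^w$ types of each weight $w$. For $0<z\le1/20$ we have $\sum_{\rm types}z^w\le20z/3\le1/3$, and hence
$$G(z):=\prod_{\rm types}(1-z^w)^{-1}\le1+10z.$$
Let $q_s$ be the probability that slot $s$ is nonempty, so that $\sum_sq_s=n$. The expected number of realized codes of size $\ell$ is at most
$$z^{-\ell}\prod_s\big(1+q_s(G(z)-1)\big)\le z^{-\ell}e^{10nz}.$$
At $z=\ell/(10n)$ this equals $(10en/\ell)^\ell\le(n/\ell)^{2\ell}$.

Now fix a code and condition on the contents of its slots, which fixes $A_1,\dots,A_4$. The count $N'(A)$ over the other slots is a sum of independent indicators. Its mean $\nu$ lies in $[nP(A)-\ell,\,nP(A)]$, and $N'(A)\le N(A)\le N'(A)+\ell$. For any fixed real $\zeta$, Markov's inequality shows that

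$$\zeta N'(A)\le(e^\zeta-1)\nu+h \tag{4}$$

with probability at least $1-e^{-h}$. Taking $\zeta=-1$ for $A_1,A_2$ and $\zeta=1$ for $A_3$ gives (2).

For (3), let $p=P(A_1)\le p_0$. If $p=0$, then $N'(A_4)=0$ almost surely. Otherwise put $\zeta=\frac\theta2\log(1/p)\ge1$ and $u=np^{1+\theta/2}$. Lemma 1(a) and (4) give $\zeta N'(A_4)\le Mu+h$. Also,
$$h=4\ell\log(u/\ell)+4\ell(1+\theta/2)\log(1/p)\le4u+12\ell\zeta/\theta.$$
It follows that
$$N(A_4)\le13\ell/\theta+(M+4)u/\zeta\le13\ell/\theta+\varepsilon np/(4\zeta).$$
By (2) and the same bound on $h$, we have $np\le2N(A_1)+12u+36\ell\zeta/\theta$. Since $12u\le np/2$, this gives $np\le4N(A_1)+72\ell\zeta/\theta$. Substituting proves (3).

We used (4) four times per code, so the total failure probability is at most $4\sum_{1\le\ell\le n/30}(\ell/n)^{2\ell}\le8/n^2$. ∎

**Remark.** There is no logarithm in (3). Naming a column costs about $\log(n/\ell)$. But the exponent $1+\theta$ makes each observation in $A_4$ cost a multiple of $\log(1/p)$, and the two logarithms cancel.

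### 2.2 Norm comparison on the sample

**Theorem 1.** *Assume (D1) or (D2). There is a constant $C\ge1$ such that, if $n\ge C$, then with probability at least $1-1/n$ every $f\in\mathcal H$ satisfies*

$$\sum_kV(f_k)\le C\Big[V\Big(\sum_kf_k\Big)+\kappa\|f\|^2\Big],\qquad V\Big(\sum_kf_k\Big)\le C\Big[\sum_kV(f_k)+\kappa\|f\|^2\Big]. \tag{5}$$

*Proof.* Fix $\pi$ as in Lemma 1. For $f\ne0$, let $c$ be the sample mean of the $Z_f(x_i)$, and put
$$\mathcal E=\sum_i\|\pi(Z_f(x_i)-c)\|^2+\kappa\|f\|^2.$$
We show that $\sum_i\|Z_f(x_i)-c\|^2\le C\mathcal E$. The choices $\pi_0$ and $\pi_1$ then give the two inequalities. Under (D2), the second holds with $C=d$ by Cauchy–Schwarz.

Choose constants in the following order.

- Let $r$ be the least integer with $2^r\ge3L+2$, and let $\varepsilon=4^{-r}/2$. This fixes $p_0$.
- Take $p'$ and $R$ from Lemma 1(b) with $p=p_0/32$.
- Take $0<\beta\le1/270$ so small that $\delta=36\beta\log\frac1{9\beta}$ satisfies $2\beta+3\delta\le p'$ and $\delta\le p_0/16$.

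We work on the event of Lemma 3, intersected with $\{n/2\le N\le2n\}$. Over both choices of $\pi$, the failure probability is at most $16/n^2+2e^{-n/8}$, which is at most $1/n$ for large $n$.

Apply Lemma 2 with $t_0^2=\mathcal E/(\beta n)$, so that $\ell_j\le8\beta n$. For $n\ge1/\beta$, the columns of $g_j$ together with any observation $a$ as anchor form a realized code of size at most $9\beta n$. This code has $h\le\delta n$, and its profile satisfies

$$\big\|t_j\widehat Z(x_i)-\big(Z_f(x_i)-Z_f(x_a)\big)\big\|\le2t_j\quad\text{for all }i. \tag{6}$$

**Step I.** We find a center for most of the sample. Call $i$ *central* if $\|\pi(Z_f(x_i)-c)\|\le t_0$. At most $\beta n$ observations are not central.

Use the code of $g_0$ with a central anchor. By (6), no central observation lies in $A_2$. Thus (2) gives $P(A_2)\le2\beta+3\delta\le p'$. Lemma 1(b) and Markov's inequality give $P(A_3)\le p_0/16$, and (2) then gives $N(A_3)\le np_0/4$.

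Since $\beta n+np_0/4<N$, some central observation $b$ lies outside $A_3$. Put $\Delta_i=Z_f(x_i)-Z_f(x_b)$. The values of $\widehat Z$ at two points outside $A_3$ are within $4R$ of a common value, hence within $8R$ of each other. By the accuracy of $g_0$,

$$\#\{i:\|\Delta_i\|>(8R+2)t_0\}\le np_0/4. \tag{7}$$

**Step II.** We derive a recursion for the tails. Let $j_0$ be the least integer with $2^{j_0}\ge8R+2$, and put
$$n_j=\#\{i:\|\Delta_i\|>t_j\},\qquad n_j'=\#\{i:\|\pi\Delta_i\|>t_j\}.$$
For $j\ge j_0$, use the code of $g_j$ with anchor $b$. By (6) and (7), $N(A_1)\le n_j\le np_0/4$. Hence (2) gives $P(A_1)\le p_0/2+3\delta\le p_0$.

By (6) again, an observation with $\|\Delta_i\|>t_{j+r}$ and $\|\pi\Delta_i\|\le t_j$ lies in $A_4$. Therefore (3) yields

$$n_{j+r}\le n_j'+\varepsilon n_j+28\ell_j/\theta. \tag{8}$$

Here we used that the code has size at most $2\ell_j$ if $\ell_j\ge1$, and that $A_4$ is empty if $\ell_j=0$.

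**Step III.** We sum over scales. Let $\mathcal S=\sum_{j\ge j_0}t_j^2n_j$, which is finite. Multiply (8) by $t_{j+r}^2=4^rt_j^2$ and sum over $j\ge j_0$. Bound the first $r$ terms of $\mathcal S$ using $n_j\le N$. With Lemma 2 we obtain

$$\mathcal S\le\tfrac12\mathcal S+4^r\Big(Nt_{j_0}^2+\tfrac43\sum_i\|\pi\Delta_i\|^2+\tfrac{224}{\theta}\kappa\|f\|^2\Big).$$

We have $Nt_0^2\le2\mathcal E/\beta$. Since $b$ is central, $\sum_i\|\pi\Delta_i\|^2\le2\mathcal E+2Nt_0^2$. So $\mathcal S$ is at most a constant times $\mathcal E$. Finally,
$$\sum_i\|Z_f(x_i)-c\|^2\le\sum_i\|\Delta_i\|^2\le Nt_{j_0}^2+4\mathcal S.\qquad∎$$

**Remark.** The usual route to an inequality like (5) compares each sample variance with its population value. That comparison is false at this scale. If a factor has about $2n/\log n$ equally likely levels, then with high probability some level $a$ is unobserved. The function $f_k=e_a$ has norm 1 and $V(f_k)=0$, while $n\operatorname{Var}f_k$ is of order $\kappa_k\log n$.

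### 2.3 Convergence of backfitting and Gibbs sampling

In *random order*, each update picks a block uniformly and independently. In *cyclic order*, each sweep visits the blocks in a fixed order.

**Theorem 2.** *Put $\Gamma=C(1+\kappa)$. On the event of Theorem 1,*

$$\Gamma^{-1}\mathbf D\preceq\mathbf Q\preceq\Gamma\mathbf D, \tag{9}$$

*and the following hold for all responses and all starting points.*

1. *After $s$ sweeps of backfitting in random order, $\mathbb E\|v^{(s)}-v^*\|_{\mathbf Q}^2\le e^{-s/\Gamma}\|v^{(0)}-v^*\|_{\mathbf Q}^2$.*
2. *In cyclic order, the same bound holds with $\Gamma$ replaced by $\Gamma'=1+\Gamma\min(d,\Gamma)^2\lceil\log_2d\rceil^2$.*
3. *For the collapsed Gibbs sampler, the squared 2-Wasserstein distance to the posterior, in the norm $\|\cdot\|_{\mathbf Q}$, contracts by the same factors.*

*Proof.* For each $v_k$ there is an $f_k\in\mathcal H_k$ with sample values $\mathbf\Phi_kv_k$ and $\|f_k\|\le\|v_k\|$. Then
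$$v^\top\mathbf Qv=\|v\|^2+V\Big(\sum_kf_k\Big),\qquad v^\top\mathbf Dv=\|v\|^2+\sum_kV(f_k),$$
so (5) implies (9). The remaining arguments are standard.

Let $e=v-v^*$. Updating block $k$ decreases $\|e\|_{\mathbf Q}^2$ by $(\mathbf Qe)_k^\top\mathbf D_k^{-1}(\mathbf Qe)_k$. The average over $k$ is $d^{-1}e^\top\mathbf Q\mathbf D^{-1}\mathbf Qe\ge\|e\|_{\mathbf Q}^2/(d\Gamma)$. This proves the first claim.

For the second, write $\mathbf Q=\mathbf D+\mathbf\Lambda+\mathbf\Lambda^\top$, with $\mathbf\Lambda$ strictly lower block triangular in the order of the sweep. A sweep sends $e$ to $e^+=e-u$, where $(\mathbf D+\mathbf\Lambda)u=\mathbf Qe$. Hence $\|e\|_{\mathbf Q}^2-\|e^+\|_{\mathbf Q}^2=u^\top\mathbf Du$ and $\mathbf Qe^+=-\mathbf\Lambda^\top u$. By (9),
$$\|e^+\|_{\mathbf Q}^2\le\Gamma\,\|\mathbf D^{-1/2}\mathbf\Lambda\mathbf D^{-1/2}\|^2\,\big(\|e\|_{\mathbf Q}^2-\|e^+\|_{\mathbf Q}^2\big).$$
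The matrix $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$ has norm at most $\min(d,\Gamma)$. Repeatedly halving the set of blocks writes its strictly lower part as a sum of $\lceil\log_2d\rceil$ matrices (cf. Oswald, 1994). Each consists of submatrices with disjoint rows and columns, and so obeys the same norm bound. Thus $\|e^+\|_{\mathbf Q}^2\le(1-1/\Gamma')\|e\|_{\mathbf Q}^2$.

A Gibbs update is a backfitting update plus noise whose law does not depend on the state. Run two chains with the same block choices and noise, one of them stationary. Their difference evolves exactly as $e$ does, which proves the third claim. ∎

**Remarks.**

1. For crossed random effects, random order reaches relative accuracy $\epsilon$ at cost $O(dN(1+\kappa)\log(1/\epsilon))$. For fixed $d$, so does cyclic order.
2. The $L^2$ rate of a cyclic Gaussian Gibbs sampler is the spectral radius of the map $e\mapsto e^+$ (Roberts and Sahu, 1997). Its relaxation time is therefore at most $2\Gamma'$.
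3. By (9), conjugate gradients preconditioned by $\mathbf D$ needs $O((1+\kappa)\log(1/\epsilon))$ iterations.

## 3 Related work

Papaspiliopoulos et al. (2020) introduced the collapsed sampler and analyzed it for balanced designs. Papaspiliopoulos et al. (2021) combined this analysis with random graph theory, still with balanced levels. Ghosh et al. (2022) treat two factors with $\Upsilon$ close to 1 and polynomially growing counts per level. Their algorithm centers the updates somewhat differently from ours. Ghosh and Zhong (2021) study the sampler under related missingness models. Pandolfi et al. (2024) obtain dimension-free convergence of conjugate gradients for a fixed number of factors and uniformly random designs. Theorem 2 needs neither balance nor growing counts, and it applies to general kernels.

For additive Gaussian processes with one-dimensional covariates, Zou and Ding (2024) show that backfitting without a joint intercept update can need order $N$ sweeps, and they add a coarse correction. On our designs, updating the intercept with each component is enough.

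Population versions of (5) go back to Stone (1985); see Guo and Zhang (2022) for Gaussian copulas. Comparisons of sample and population norms appear in work on additive regression, such as Raskutti et al. (2012). For two categorical factors, (9) is a spectral gap for a regularized graph Laplacian. The concentration bound of Le et al. (2017) needs regularization that grows with the largest expected degree, and Coja-Oghlan and Lanka (2009) obtain a gap after deleting vertices. Counting level sets to avoid logarithms originates with Friedman et al. (1989). Tikhomirov (2026) develops that method for sparse embeddings.

Several of our tools are classical. The potential argument in Lemma 2 is that of the perceptron (Novikoff, 1962). The union bound in Lemma 3 is sample compression (Littlestone and Warmuth, 1986). Inequality (8) is a good-$\lambda$ inequality in the sense of Burkholder and Gundy (1970), and Lemma 1(a) uses the stopping argument of Hoffmann-Jørgensen (1974).

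## 4 Lower bounds

Let $\lambda_*$ be the smallest eigenvalue of $\mathbf D^{-1}\mathbf Q$. In random order, each update multiplies the expected error by $\mathbf I-\mathbf D^{-1}\mathbf Q/d$. From an eigenvector for $\lambda_*$, both algorithms therefore need $\Omega(1/\lambda_*)$ sweeps to halve the error of the mean. Both examples below use crossed effects with $n$ i.i.d. observations and $\kappa_k=\kappa/d$. Their conclusions hold with probability tending to one as $n\to\infty$.

**Uniform design.** *Fix $d\ge2$, give each factor $\lfloor4n/d\rfloor$ levels, and let $P$ be uniform. Then $1/\lambda_*\ge1+\kappa/8$.*

Call a level heavy if it is observed at least $d/8$ times. The fraction of heavy levels converges in probability to $\Pr(\mathrm{Poisson}(m)\ge m/2)$, where $m=d/4$. This exceeds $1/3$: it is at least $1-e^{-1/2}$ for $m\le2$, and Cantelli's inequality applies for $m>2$.

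Consider vectors supported on heavy levels whose components each have sample mean zero. They form a space of dimension greater than $n$, so it contains a nonzero $v$ with $\mathbf Bv=0$. For this vector, $v^\top\mathbf Qv=\|v\|^2$ and $v^\top\mathbf Dv\ge(1+\kappa/8)\|v\|^2$. ∎

**Partly nested design.** *Let $d=2$, with $J=\lceil2n/\log n\rceil$ levels per factor. Let $P$ be the equal mixture of the uniform law on the table and the uniform law on its diagonal. The variance inequality in (D2) holds with $\gamma=1/2$, yet $1/\lambda_*\ge1+(\kappa\log n)/9$.*

The variance inequality holds because $P$ is at least half the product of its marginals. Call a level $a$ isolated if no observation has exactly one coordinate equal to $a$. With $q=(J-1)/J^2$, this has probability $(1-q)^n=n^{-1/2+o(1)}$. Two given levels are both isolated with probability $(1-2q+J^{-2})^n=(1+o(1))(1-q)^{2n}$. By Chebyshev's inequality, an isolated level exists.

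Given the off-diagonal observations, the diagonal ones are uniform. So the first isolated level $a$ is observed $m=(\frac14+o(1))\log n$ times. For $v=(e_a,-e_a)$ we have $v^\top\mathbf Qv=2$ and $v^\top\mathbf Dv=2+\kappa m(1-m/n)$, which proves the claim. ∎

**Discussion.** The first example shows that the order $1+\kappa$ is optimal for every $d$. In particular, $\sum_k\kappa_k$ cannot be replaced by $\max_k\kappa_k$. The second shows that the condition on small sets in (D2) cannot be dropped. The variance inequality cannot be dropped either. With scalar feature maps $\phi_k=\psi_k$ and $v=(1,\dots,1)$, the ratio $v^\top\mathbf Qv/v^\top\mathbf Dv$ converges to $\operatorname{Var}\sum_k\psi_k/\sum_k\operatorname{Var}\psi_k$.

## 5 Conclusions

On random designs with limited dependence between covariates, backfitting and collapsed Gibbs sampling need a bounded number of sweeps, however sparse or unbalanced the data are. For random updates we obtained the optimal order $1+\kappa$.

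Our constants are large, and we do not claim that the cyclic bound is tight as $d$ grows. The analysis assumes a Gaussian likelihood, fixed variance parameters and independent slots. Unknown variances, logistic likelihoods and designs with all level counts prescribed require further arguments.

## A Proof of Lemma 1

**Under (D1).** Let $x\sim P_0$, and let $x'$ be a conditionally independent copy given $W$. Given $W$, the difference $U=Z(x)-Z(x')$ is the sum of the independent symmetric vectors
$$\xi_k=(\psi_k(x_k)-\psi_k(x_k'))(e_0+e_k),\qquad \|\xi_k\|=\sqrt2\,\|\pi\xi_k\|.$$

(a) Condition on $W$ and put $q=\Pr(\|Z\|>t\mid W)$, so that $\Pr(\|U\|>2t)\le2q$. Let $U_k=\xi_1+\dots+\xi_k$, and let $\tau$ be the first $k$ with $\|U_k\|>2t$.

If $\tau=k$ and $\|U-U_k\|\le2t$, then $\|U-\xi_k\|\le4t$. If also $\|\pi U\|\le2t$, then $\|\xi_k\|\le6\sqrt2\,t$, and so $\|U\|<13t$. Independence and Lévy's inequality now give
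$$\Pr(\|U\|>13t,\ \|\pi U\|\le2t)\le\sum_k\Pr(\tau=k)\Pr(\|U-U_k\|>2t)\le(4q)^2.$$
The event on the left occurs whenever $x\in F=\{\|Z\|>14t,\ \|\pi Z\|\le t\}$ and $\|Z(x')\|\le t$. Thus $\Pr(F\mid W)\le32q^2$, the case $q>1/2$ being trivial.

Applying (D1) to an indicator gives $\mathbb Eq^2\le P_0(\|Z\|>t)^{1+\theta}$. Passing from $P_0$ to $P$ proves (a) with $L=14$ and $M=32\Upsilon^3$.

(b) Put $T=Rt$ and $\omega(z)=\min(1,\|z\|^2/T^2)$. Given $W$ and the norms $\|\xi_k\|$, the variable $\pi_0U$ is a Rademacher sum with variance $\|\pi_1U\|^2$. By the Paley–Zygmund inequality, its square is at least a quarter of this variance with probability at least $3/16$. Together with Jensen's inequality, this gives
$$\tfrac3{64}\,\mathbb E\omega(\pi_1U)\le\mathbb E\omega(\pi_0U)\le\mathbb E\omega(\pi_1U).$$
Hence, for either $\pi$,
$$\mathbb E\omega(U)\le23\,\mathbb E\omega(\pi U)\le23\,(4/R^2+2\Upsilon p').$$

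Next apply (D1) to $1+\eta\psi$, with $\psi$ bounded and centered, and expand to second order as $\eta\to0$. This gives $\operatorname{Var}\mathbb E[\psi\mid W]\le\frac{1-\theta}{1+\theta}\operatorname{Var}\psi$. So if $x''\sim P_0$ is independent of $x$,
$$\theta\,\mathbb E(\psi(x)-\psi(x''))^2\le\mathbb E(\psi(x)-\psi(x'))^2.$$
Add these inequalities for $\psi=\cos(\langle g,Z\rangle/T)$ and $\psi=\sin(\langle g,Z\rangle/T)$, and average over a standard Gaussian vector $g$. The result is
$$\theta\,\mathbb E\big[1-e^{-\|Z(x)-Z(x'')\|^2/2T^2}\big]\le\mathbb E\big[1-e^{-\|U\|^2/2T^2}\big]\le\mathbb E\omega(U).$$
Since $1-e^{-1/2}>1/3$, the probability in (b) is at most $69\Upsilon^2\theta^{-1}(4/R^2+2\Upsilon p')$. This is at most $p$ for suitable constants $R$ and $p'$.

**Under (D2).** For any profile, $c_*=\sum_{k\ge1}Z_k-Z_0$ does not depend on $x$.

(a) We may assume that $\|Z\|\le t$ somewhere, since otherwise the claim is trivial. Then $|c_*|\le\sqrt{d+1}\,t\le dt$. Suppose $|Z_0|\le t$ and at most one of $|Z_1|,\dots,|Z_d|$ exceeds $t$. That one is at most $2dt$, so $\|Z\|\le3dt$. A union bound over pairs of coordinates proves (a) with $L=3d$ and $M=d^2\Upsilon$.

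(b) Subtract a median from each $Z_k$ with $k\ge1$. This changes neither the hypothesis nor the conclusion. Put $Z_*=\max_{k\ge1}|Z_k|$ and $q(s)=P(Z_*>s)$. Fix $0<p_1\le p/2$ with $d^2\Upsilon p_1^\theta\le1/(18d^2)$, and let $\sigma$ be the least $s\ge0$ with $q(s)\le p_1$.

With probability at least $1-p$, two independent points both have $Z_*\le\sigma$, and then their profiles differ by at most $3d\sigma$. It therefore suffices to bound $\sigma/t$ by a constant.

Assume $\sigma>t$ and $p'<1/2$. The event $\{Z_*\le\sigma,\ |Z_0|\le t\}$ is nonempty, so $|c_*|\le(d+1)\sigma$. For $s\ge\sigma$, if $Z_*>3ds$ and $|Z_0|\le t$, then two of the $|Z_k|$ exceed $s$. Hence
$$q(3ds)\le p'+d^2\Upsilon q(s)^{1+\theta}\le p'+q(s)/(18d^2).$$
For $T=(3d)^j\sigma$, iteration gives $q(T)\le2p'+(18d^2)^{-j}$.

Let $Y_k$ be $Z_k$ clipped to $[-T,T]$. It has median zero, so $\mathbb EY_k^2\le2\operatorname{Var}Y_k$. Also $\sum_k\mathbb EY_k^2\ge\sigma^2P(Z_*\ge\sigma)\ge p_1\sigma^2$. The quantity $|\sum_kY_k-c_*|$ is always at most $3dT$, and it is at most $t$ on $\{Z_*\le T,\ |Z_0|\le t\}$. The variance inequality in (D2) therefore gives
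$$\tfrac12\gamma p_1\sigma^2\le\operatorname{Var}\sum_kY_k\le t^2+9d^2\sigma^2\big(3(9d^2)^jp'+2^{-j}\big).$$
Choose $j$, and then $p'$, so that the last term is at most $\gamma p_1\sigma^2/4$. Then $\sigma\le2t/\sqrt{\gamma p_1}$. ∎

## References

- A. El Alaoui and M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NIPS*.
- A. Buja, T. Hastie and R. Tibshirani (1989). Linear smoothers and additive models. *Ann. Statist.* 17.
- D. Burkholder and R. Gundy (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124.
- A. Coja-Oghlan and A. Lanka (2009). The spectral gap of random graphs with given expected degrees. *Electron. J. Combin.* 16.
- J. Friedman, J. Kahn and E. Szemerédi (1989). On the second eigenvalue of random regular graphs. *STOC*.
- K. Gao and A. Owen (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. *Electron. J. Stat.* 11.
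- S. Ghosh, T. Hastie and A. Owen (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.* 50.
- S. Ghosh and C. Zhong (2021). Convergence rate of a collapsed Gibbs sampler for crossed random effects models. arXiv:2109.02849.
- Z. Guo and C.-H. Zhang (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150.
- J. Hoffmann-Jørgensen (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.
- C. Le, E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- N. Littlestone and M. Warmuth (1986). Relating data compression and learnability. Technical report.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
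- P. Oswald (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52.
- A. Pandolfi, O. Papaspiliopoulos and G. Zanella (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.
- O. Papaspiliopoulos, G. Roberts and G. Zanella (2020). Scalable inference for crossed random effects models. *Biometrika* 107.
- O. Papaspiliopoulos, T. Stumpf-Fétizon and G. Zanella (2021). Scalable Bayesian computation for crossed and nested hierarchical models. arXiv:2103.10875.
- G. Raskutti, M. Wainwright and B. Yu (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR* 13.
- G. Roberts and S. Sahu (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B* 59.
- C. Stone (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
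- K. Tikhomirov (2026). Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.
- W. Wang (2016). On column selection in approximate kernel canonical correlation analysis. arXiv:1602.02172.
- L. Zou and L. Ding (2024). Kernel multigrid: accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.
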